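# A Short Proof of Verma's Algorithmic Nash Embedding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma gave two algorithms that use a finite sample of an $n$-manifold to embed the whole manifold with geodesic distortion $1\pm\epsilon$, in a dimension that does not depend on $\epsilon$. We give a short proof of this theorem by comparing both algorithms with one auxiliary map, in which every correction has its own pair of coordinates. The first algorithm induces exactly the same metric as this map, and the second has nearly the same chord lengths. The argument allows coarser samples and lower frequencies than the original, and it also shows that the second algorithm is injective. We correct two details of the original formulation and show by example that both corrections are needed.

## 1 Introduction

When data lie on a low-dimensional manifold in $\mathbb{R}^D$, one would like to describe them with few coordinates without changing distances along the manifold. Nash's theorems [Nas54, Nas56] show that this is possible, but his constructions assume complete knowledge of the manifold. A random linear projection needs no such knowledge [BW09, Cla08, EW15]. Its target dimension, however, grows like $1/\epsilon^2$ for distortion $1\pm\epsilon$.

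Verma [Ver, Ver13] combined the two approaches. He projects at random with constant distortion, estimates the lost length from a sample, and restores it with Nash's spirals. His Algorithm I applies the spirals in parallel, and his Algorithm II applies them in succession along normal directions. His proof, the only one we know of, expands the derivative of each embedding in coordinates and bounds the error terms individually. Our numbered references and corrections concern the manuscript [Ver].

### 1.1 Our Contributions

We prove the main theorem [Ver, Theorem 3] for both algorithms. The core of the proof is three lemmas.

- Each local correction, together with the projection, is a linear map that is isometric on the estimated tangent space. One operator norm therefore controls the sampling error (Lemma 5). This replaces Corollary 5 and Lemmas 8, 16 and 22–24 of [Ver].
- The metric of the auxiliary map is an average of the metrics of these linear maps, plus one small term (Lemma 6). This replaces Lemmas 6, 18 and 19 of [Ver].
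- Each step of Algorithm II obeys an approximate Pythagorean theorem on all chords (Lemma 7). This replaces Lemmas 7, 20 and 21 of [Ver]. It also gives injectivity, which [Ver] uses without proof.

Like Verma, we take from the literature a random projection theorem at constant distortion and standard inequalities for the condition number. We use no lemma of [Ver].

Two details of [Ver] fail if read literally. The partition in Algorithm I must separate the sample points *after* projection, and the volume in the bound on $d$ needs a normalizing factor that depends only on $n$. Remarks 1 and 3 explain these points, and Appendix A.4 gives the counterexamples.

## 2 Nash's Spirals

Write $\partial_v f$ for the derivative of a map $f$ along a tangent vector $v$. Given smooth real functions $a,\ell$ on a manifold and a frequency $\omega>0$, the associated *spiral* is the $\mathbb{R}^2$-valued map
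$$z=\frac a\omega(\sin\omega\ell,\ \cos\omega\ell).$$
Its derivative is the sum of the orthogonal vectors $a\,\partial_v\ell\,(\cos\omega\ell,-\sin\omega\ell)$ and $\omega^{-1}\partial_va\,(\sin\omega\ell,\cos\omega\ell)$. Hence
$$\|\partial_vz\|^2=a^2(\partial_v\ell)^2+\omega^{-2}(\partial_va)^2. \tag{1}$$
This device is Nash's, as is the idea of letting maps with disjoint supports share coordinates. Petrunin [Pet26, Section 2] presents both, with (1) as Claim 2.1, and uses a direct sum of spirals to approximate a known metric.

### 2.1 Analyzing the Algorithms: Intuition

Both algorithms start from a projection $\Phi$ and spirals $z_1,\dots,z_m$. If coordinates were free, we would use the *model map*
$$Z=(\Phi,z_1,\dots,z_m),$$
whose metric can be read off from (1). The algorithms are two ways of storing $Z$ in fewer coordinates. The first adds up spirals with disjoint supports, which does not change the metric. The second places each spiral in a plane nearly normal to the current embedding. A spiral has size at most $1/\omega$, so for large $\omega$ this plane behaves like a new pair of coordinates.

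## 3 Preliminaries

Throughout, $M\subset\mathbb{R}^D$ is a smooth compact $n$-dimensional submanifold without boundary, not necessarily connected. We write $V$ for its volume and $D_G$ for geodesic distance, which is infinite between different components. Matrix norms are operator norms.

For subspaces $E,E'$ of equal dimension, let $\operatorname{gap}(E,E')$ be the largest distance from a unit vector of $E$ to the unit sphere of $E'$. This satisfies the triangle inequality. It equals $2\sin(\theta/2)$, where $\theta$ is the largest principal angle, so it is symmetric and at most $\theta$.

**Definition 1 (condition number [NSW08]).** *$M$ has condition number $1/\tau$ if $\tau$ is its reach, that is, the largest number such that normal segments of length less than $\tau$ at distinct points are disjoint.*

We use three standard facts about points $p,q\in M$ at distance $r=\|p-q\|$.

- **(G1)** The distance from $q-p$ to $T_pM$ is at most $r^2/(2\tau)$ [Fed59, Theorem 4.18].
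- **(G2)** If $r\le\tau$, then $D_G(p,q)\le2\tau\arcsin\frac r{2\tau}\le\sqrt2\,r$ [BLW19, Theorem 1].
- **(G3)** The largest principal angle between $T_pM$ and $T_qM$ is at most $D_G(p,q)/\tau$ ([BLW19]; see also [LW26, Lemma 35]).

**Definition 2 (bounded cover [Ver]).** *A finite set $X\subset M$ is an $\alpha$-bounded $(\rho,\delta)$-cover if, for every $p\in M$, the set $X_p=\{x\in X:\|x-p\|<\rho\}$ has the following properties.*

- *It has at most $\alpha$ points, one of which is within $\rho/2$ of $p$.*
- *It contains a frame, meaning points $x_0,\dots,x_n$ such that the unit vectors along $x_i-x_0$, $1\le i\le n$, have pairwise inner products of absolute value at most $1/(2n)$.*
- *For every frame in $X_p$, each unit vector of $E=\operatorname{span}\{x_i-x_0\}$ has a projection onto $T_pM$ of length at least $1-\delta$.*

The last property says that $\operatorname{gap}(E,T_pM)\le\sqrt{2\delta}$.

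## 4 The Algorithms

We restate Verma's algorithms for a given cover $X$ and accuracy $0<\epsilon\le1$.

**Projection.** Let $R$ be a uniformly random $d\times D$ matrix with orthonormal rows, and put $\Phi=\frac23\sqrt{D/d}\,R$. Thus $\|\Phi\|=\frac23\sqrt{D/d}$.

**Corrections.** For each $x\in X$, choose a frame in $X_x$. Let $E_x$ be the subspace it determines, and let the columns of $F_x$ be an orthonormal basis of $E_x$. Take the thin singular value decomposition $\Phi F_x=U_x\Sigma_xW_x^{\mathsf T}$ and set
$$C^x=(\Sigma_x^{-2}-I)^{1/2}U_x^{\mathsf T}.$$

**Spirals.** For $t\in\mathbb{R}^d$, let
$$b_x(t)=\exp\Big(-\frac{1}{2(1-\|t-\Phi x\|^2/\rho^2)}\Big)\quad\text{if }\|t-\Phi x\|<\rho,$$
and $b_x(t)=0$ otherwise. Put $b=(b_x)_{x\in X}$ and $a=b/\|b\|$. Then $a$ is smooth near $\Phi M$ and $\sum_xa_x^2=1$. In the notation of [Ver], $a_x^2=\Lambda_{\Phi(x)}$. For $x\in X$ and $1\le i\le n$, define
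$$z_{x,i}(t)=\frac{a_x(t)}{\omega_{x,i}}\Big(\sin\big(\omega_{x,i}(C^xt)_i\big),\ \cos\big(\omega_{x,i}(C^xt)_i\big)\Big).$$
We also list these $m=n|X|$ spirals as $z_1,\dots,z_m$, with frequencies $\omega_1,\dots,\omega_m$. Functions of $t$ are regarded as functions on $M$ through $t=\Phi p$.

**Algorithm I.** Go through $X$ in any order, placing each $x$ in the first class that contains no $y$ with $\|\Phi x-\Phi y\|<2\rho$. Call the resulting classes $X^{(1)},\dots,X^{(K)}$. Give all spirals a common frequency
$$\omega\ge\omega_*:=\frac{10}\rho\sqrt{nK/\epsilon},$$
and return
$$f_{\rm I}=\Big(\Phi,\ \Big(\sum_{x\in X^{(j)}}z_{x,i}\Big)_{j\le K,\ i\le n}\Big):M\to\mathbb{R}^{d+2nK}.$$

**Algorithm II.** Put $\gamma=\epsilon/(400m)$ and $f_0=(\Phi,0):M\to\mathbb{R}^{2d+3}$. For $k=1,\dots,m$, choose a smooth field $A_k$ of $(2d+3)\times2$ matrices with orthonormal columns, a bound $L_k$ and a frequency $\omega_k$ such that, for all unit tangent vectors $v$,
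$$\|A_k^{\mathsf T}\partial_vf_{k-1}\|\le\gamma\|\partial_vf_{k-1}\|,\qquad\|\partial_vA_k\|\le L_k,\qquad\omega_k\ge\frac{L_k+1/\rho}{\gamma}. \tag{2}$$
Set $f_k=f_{k-1}+A_kz_k$, and finally return $f_{\rm II}=f_m$.

The columns of $A_k$ are Verma's approximate normals $\eta,\nu$. Any choice satisfying (2) is allowed, and Appendix A.3 shows that his procedure finds one almost surely. Since $nK\le m$, the frequencies in (2) are also at least $\omega_*$.

**Remark 1.** The partition in [Ver] compares $\|x-y\|$ with $2\rho$, where we compare $\|\Phi x-\Phi y\|$. The proof there assumes that the bumps in one class do not overlap. Our rule guarantees this, while the printed rule does not, because $\Phi$ contracts.

### 4.1 Main Result

Let $\mathcal V=\max\{1,\ n^{n/2}V/\tau^n\}$. Up to a factor $2^{O(n)}$, this measures the volume of $M$ in units of an $n$-ball of radius $\tau$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $M\subset\mathbb{R}^D$ have volume $V$ and condition number $1/\tau$, and let $C(n+\ln\mathcal V)\le d\le D$. Then, with probability at least $1-e^{-n}$,*
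$$\tfrac12\|p-q\|\le\|\Phi p-\Phi q\|\le\tfrac56\|p-q\|\qquad\text{for all }p,q\in M. \tag{3}$$
*Whenever (3) holds, for any value of $d$, the following is true. Let $0<\epsilon\le1$, and let $X$ be an $\alpha$-bounded $(\rho,\delta)$-cover with*
$$\max\{\rho/\tau,\ \sqrt\delta\}\le\frac\epsilon{100}\sqrt{d/D}. \tag{4}$$
*Then $K\le\alpha11^n$, the maps $f_{\rm I}:M\to\mathbb{R}^{d+2nK}$ and $f_{\rm II}:M\to\mathbb{R}^{2d+3}$ are smooth embeddings, and each of them satisfies*
$$(1-\epsilon)D_G(p,q)\le D_G(f(p),f(q))\le(1+\epsilon)D_G(p,q)\qquad\text{for all }p,q\in M.$$

**Remark 2.** Verma assumes $\rho\le(\tau d/D)(\epsilon/350)^2$ and $\delta\le(d/D)(\epsilon/250)^2$, which imply (4). His bound on $K$ is $\alpha2^{cn}$ with $c\le4$, and $11<2^4$.

His other parameters are also admissible here, with suitable absolute constants. For Algorithm I he takes $\omega=\Omega(n\alpha^29^n\sqrt d/(\rho\epsilon))$. For Algorithm II he takes normals of accuracy $O(\epsilon/(dm^2))$ with partial derivatives bounded by some $\kappa_k$, and $\omega_k=\Omega((\kappa_k+\alpha9^n/\rho)(dm)^2/\epsilon)$. These satisfy (2) with $L_k=\sqrt{2d}\,\kappa_k$.

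**Remark 3.** Verma quotes (3) from [Cla08] under the condition $d=\Omega(n+\ln(V/\tau^n))$. We use the same event (3), so our proof covers every projection that his does. We display the factor $n^{n/2}$ because, without it, the theorem is false for an absolute implied constant.

## 5 Proof

We first study the linear part of the construction (Section 5.1) and the model map (Section 5.2). We then compare each algorithm with the model (Sections 5.3 and 5.4) and pass to geodesics (Section 5.5). The supporting arguments for the projection, the bound on $K$ and the normals are in the Appendix.

### 5.1 Effects of the Projection and the Correction Matrices

**Lemma 4.** *If $C(n+\ln\mathcal V)\le d\le D$, then (3) holds with probability at least $1-e^{-n}$.*

This is the known random projection theorem; Appendix A.1 derives this form from [EW15]. From now on we assume (3) and (4). Letting $q\to p$ in (3) gives $\frac12\le\|\Phi v\|\le\frac56$ for every unit tangent vector $v$.

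**Lemma 5.** *For each $x\in X$, the matrix $C^x$ is well defined. If $p\in M$, $\|p-x\|<2\rho$ and $v\in T_pM$ is a unit vector, then the linear map $H_x=(\Phi,C^x\Phi)$ satisfies $\big|\|H_xv\|^2-1\big|\le\epsilon/4$.*

**Proof:** Let $g=\operatorname{gap}(E_x,T_pM)$. Passing through $T_xM$ and using (G2) and (G3), we get $g\le\sqrt{2\delta}+2\sqrt2\rho/\tau$. By (4),
$$\|\Phi\|\,g\le\epsilon/30.$$
Every unit vector of $E_x$ is within $g$ of a unit tangent vector. The singular values of $\Phi F_x$ therefore lie in $[\frac12-\frac1{30},\frac56+\frac1{30}]\subset[\frac13,1]$. Hence $C^x$ is defined, $\|C^x\|^2\le8$, and $\|H_x\|\le3\|\Phi\|$.

For $w=F_xW_xy\in E_x$ we have $H_xw=(U_x\Sigma_xy,\ (I-\Sigma_x^2)^{1/2}y)$, so $H_x$ is isometric on $E_x$. Since $v$ is within $g$ of a unit vector of $E_x$,
$$\big|\|H_xv\|-1\big|\le3\|\Phi\|\,g\le\epsilon/10.$$
Squaring gives the claim. ∎

### 5.2 Effects of the Model Map

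**Lemma 6.** *If all frequencies are at least $\omega_*$, then $Z=(\Phi,z_1,\dots,z_m)$ satisfies $\big|\|\partial_vZ\|^2-1\big|\le\epsilon/2$ for every $p\in M$ and every unit $v\in T_pM$.*

**Proof:** By (1) and $\sum_xa_x^2=1$,
$$\|\partial_vZ\|^2=\sum_xa_x^2\|H_xv\|^2+\sum_{x,i}\frac{(\partial_va_x)^2}{\omega_{x,i}^2}.$$
If $a_x\ne0$ at $p$, then $\|p-x\|<2\rho$ by (3). By Lemma 5, the first sum is an average of numbers within $\epsilon/4$ of $1$.

For the second sum, note that $\Phi p$ lies in at most $K$ of the open balls $B(\Phi x,\rho)$, one from each class. Outside its ball, $b_x$ has zero derivative. Inside, with $s=(1-\|\Phi p-\Phi x\|^2/\rho^2)^{-1}$,
$$|\partial_vb_x|\le\frac{s^2e^{-s/2}}\rho\le\frac{16}{e^2\rho}\le\frac5{2\rho}.$$
Some sample point is within $\rho/2$ of $p$, so $\|b\|\ge e^{-2/3}>\frac12$. The derivative of $a=b/\|b\|$ is the component of $\partial_vb/\|b\|$ orthogonal to $b$. Thus $\|\partial_va\|\le5\sqrt K/\rho$, and the second sum is at most $25nK/(\rho\omega_*)^2=\epsilon/4$. ∎

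### 5.3 Effects of Sharing Coordinates (Algorithm I)

Within one class the open balls $B(\Phi x,\rho)$ are disjoint. At any point, each sum in the definition of $f_{\rm I}$ therefore has at most one term with nonzero derivative. Hence
$$\|\partial_vf_{\rm I}\|=\|\partial_vZ\|. \tag{5}$$
The map $f_{\rm I}$ is injective because its first block $\Phi$ is injective on $M$. A volume count gives $K\le\alpha11^n$ (Appendix A.2).

### 5.4 Effects of Using Normal Directions (Algorithm II)

For $p,q\in M$ and a map $h$ on $M$, write $r=\|p-q\|$ and $\Delta h=h(p)-h(q)$.

**Lemma 7.** *For all $1\le k\le m$ and $p,q\in M$,*
$$\Big|\|\Delta f_k\|^2-\|\Delta f_{k-1}\|^2-\|\Delta z_k\|^2\Big|\le50\gamma r^2=\frac{\epsilon r^2}{8m}.$$

**Proof:** We use induction on $k$, and abbreviate $f_{k-1},A_k,z_k,L_k,\omega_k$ to $f,A,z,L,\omega$. Sum the inequalities for the earlier indices and let $q\to p$ in a unit direction $v$. With Lemma 6, this gives
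$$\|\partial_vf\|^2+\|\partial_vz\|^2\le\|\partial_vZ\|^2+\epsilon/8\le2. \tag{6}$$

*Long chords: $r\ge\rho$.* Every spiral satisfies $\|z_j\|\le1/\omega_j\le\gamma r$. So $\Delta z_j$ and $\Delta(A_jz_j)$ have length at most $2\gamma r$, and $\|\Delta f\|\le r+2m\gamma r\le2r$. The quantity to be bounded is
$$\big|2\,\Delta f\cdot\Delta(Az)+\|\Delta(Az)\|^2-\|\Delta z\|^2\big|\le(8\gamma+4\gamma^2)r^2.$$

*Short chords: $r<\rho$.* By (G2), a geodesic of length at most $\sqrt2\,r$ joins $p$ to $q$. By (6), its images under $f$ and $z$ have length at most $2r$. In particular,
$$\|\Delta f\|\le2r,\qquad\|\Delta z\|\le\min\{2r,\ 2/\omega\}.$$
Along the geodesic, $A$ stays within $2Lr$ of $A(p)$. Integrating the first inequality of (2) therefore gives $\|A(p)^{\mathsf T}\Delta f\|\le2r(\gamma+2Lr)$. Using both bounds on $\Delta z$, and $L/\omega\le\gamma$, we obtain
$$|\Delta f\cdot A(p)\Delta z|\le2\gamma r\cdot2r+4Lr^2\cdot\frac2\omega\le12\gamma r^2.$$
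Now write $\Delta f_k=\Delta f+A(p)\Delta z+e$, where $e=(\Delta A)z(q)$ has length at most $2Lr/\omega\le2\gamma r$. Since $\|A(p)\Delta z\|=\|\Delta z\|$, the quantity to be bounded is
$$\big|2\,\Delta f\cdot A(p)\Delta z+2e\cdot(\Delta f+A(p)\Delta z)+\|e\|^2\big|\le(24\gamma+16\gamma+4\gamma^2)r^2.$$
In both cases the bound is at most $50\gamma r^2$. ∎

Summing over $k$ yields
$$\big|\|\Delta f_{\rm II}\|^2-\|\Delta Z\|^2\big|\le\epsilon r^2/8.$$
By (3), $\|\Delta Z\|^2\ge r^2/4$. So $\|\Delta f_{\rm II}\|^2\ge r^2/8$, and $f_{\rm II}$ is injective. Letting $q\to p$ gives, for every unit tangent vector $v$,
$$\big|\|\partial_vf_{\rm II}\|^2-\|\partial_vZ\|^2\big|\le\epsilon/8. \tag{7}$$

### 5.5 Preservation of Geodesic Distances

Let $f$ be $f_{\rm I}$ or $f_{\rm II}$. Lemma 6, together with (5) or (7), gives $\big|\|\partial_vf\|^2-1\big|\le5\epsilon/8$ for every unit tangent vector $v$. Thus $f$ is an injective immersion of a compact manifold, and hence a diffeomorphism onto its image. It puts the curves from $p$ to $q$ in bijection with the curves in $f(M)$ from $f(p)$ to $f(q)$, and it changes their lengths by a factor in $[1-\epsilon,1+\epsilon]$. Taking infima proves Theorem 3. ∎

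## 6 Conclusion

Both of Verma's algorithms inherit their accuracy from one model map, and the sample affects that accuracy through a single operator-norm estimate. As a result, the sampling radius need only be proportional to $\tau\epsilon\sqrt{d/D}$, in place of $\tau\epsilon^2d/D$. Comparing chords in the second algorithm also keeps distinct points apart, without any estimate of the curvature of the intermediate embeddings.

## A Appendix

### A.1 Proof of Lemma 4

At distortion $1/8$, Theorem 2 of [EW15] reads as follows.

*Suppose $\mathcal V\ge(21/2)^n$, $0<\beta<1$, and*
$$d\ge1152\max\{24n+4n\ln8+\ln(2\mathcal V^2),\ \ln(8/\beta)\}.$$
*Let $G$ be a $d\times D$ matrix with independent $N(0,1/d)$ entries. Then, with probability at least $1-\beta$, we have $\|Gw\|\in[\frac78,\frac98]$ for every unit vector $w$ along a chord of $M$.*

If $\mathcal V<(21/2)^n$, add distant translates of $M$ until $\mathcal V$ lies between $(21/2)^n$ and twice that number. This leaves $\tau$ unchanged. For a large absolute $C$, the conclusion therefore holds under our hypothesis with $\beta=e^{-n}/2$.

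To pass to orthogonal projections, use the standard realization $R=(GG^{\mathsf T})^{-1/2}G$. By rotation invariance, $R$ is uniform and independent of $GG^{\mathsf T}$. Condition on an $R$ for which (3) fails, and fix a unit chord direction $w$ with $\lambda:=\sqrt{D/d}\,\|Rw\|\notin[\frac34,\frac54]$. Then
$$\|Gw\|^2=(Rw)^{\mathsf T}GG^{\mathsf T}(Rw)$$
is distributed as $\lambda^2\chi_D^2/D$. Since $D\ge1152$, Chebyshev's inequality puts $\sqrt{\chi_D^2/D}$ in $[0.9,1.1]$ with probability at least $\frac12$. In that case $\|Gw\|\notin[\frac78,\frac98]$. Hence (3) fails with probability at most $2\beta=e^{-n}$. ∎

### A.2 Counting the Classes in Algorithm I

As in [DF08, Ver], we count in a tangent space. Let $x\in X^{(K)}$. By (3) and the greedy rule, every class meets $N=\{y\in X:\|y-x\|<4\rho\}$. Let $Y\subset N$ be maximal with pairwise distances at least $\rho$. The sets $X_y$ with $y\in Y$ cover $N$, so $K\le|N|\le\alpha|Y|$.

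By (G1) and (4), projection onto $x+T_xM$ moves each point of $Y$ by at most $8\rho^2/\tau\le\rho/10$. The projected points are thus centers of disjoint open $n$-balls of radius $2\rho/5$, all inside a ball of radius $22\rho/5$. Comparing volumes gives $|Y|\le11^n$. ∎

### A.3 Finding the Normal Vectors

Verma's procedure draws two independent random unit vectors $\xi,\xi'\in\mathbb{R}^{2d+3}$ at step $k$. At each $t$, it applies Gram–Schmidt to the $d$ coordinate difference quotients of $f_{k-1}$, followed by $\xi$ and $\xi'$. The last two output vectors are the columns of $A_k(t)$. Take $L_k$ to bound $\|\partial_uA_k\|$ on $\Phi M$ for all unit $u\in\mathbb{R}^d$, and choose $\omega_k$ as in (2). We check that this works almost surely when the difference steps are small. The dimension count is Verma's, after Whitney [Whi36].

Assume inductively that $f_{k-1}$ is a smooth function of $t$ near $\Phi M$, and that its Jacobian $J(t)$ has least singular value at least $1-2(k-1)\gamma\ge\frac12$ on $\Phi M$. This holds for $f_0$. As $t\in\Phi M$, $u\in\mathbb{R}^d$ and $s\in\mathbb{R}$ vary, the cones $\{J(t)u\}$ and $\{J(t)u+s\xi\}$ are smooth images of manifolds of dimension at most $n+d+1<2d+3$. They have measure zero, so almost surely $[J(t),\xi,\xi']$ has full column rank for all $t\in\Phi M$.

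The difference quotients converge to $J$ uniformly on this compact set. For a small enough step, $A_k$ is therefore smooth near $\Phi M$ and satisfies $\|A_k^{\mathsf T}J\|\le\gamma/2$ on $\Phi M$. This gives (2). Finally, for a unit vector $u\in\mathbb{R}^d$, project
$$\partial_uf_k=Ju+A_k\partial_uz_k+(\partial_uA_k)z_k$$
onto the orthogonal complement of the columns of $A_k$. We get $\|\partial_uf_k\|\ge\|Ju\|-\gamma/2-L_k/\omega_k\ge1-2k\gamma$, which completes the induction. ∎

### A.4 Why the Two Corrections Are Needed

These examples are not used in the proof of Theorem 3.

**The partition.** Let $M$ be a closed curve containing a straight segment with unit direction $v$, sampled at spacing $\rho/2$ for small $\rho$. Assume (3) and put $\sigma=\|\Phi v\|$. Begin the ordering of $X$ with two points $x,x'$ at distance $2\rho$ in the middle of the segment. The rule printed in [Ver] puts them in the same class.

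At their midpoint $p$, at most seven bumps are nonzero, and $\|\Phi p-\Phi x\|=\|\Phi p-\Phi x'\|\le5\rho/6$. So $a_x=a_{x'}\ge c_0$ at $p$, for an absolute constant $c_0>0$. With consistent signs in the singular value decompositions, the nearby correction matrices all coincide. Then (1) gives
$$\|\partial_vf_{\rm I}\|^2\ge\sigma^2+(1-\sigma^2)\sum_j\Big(\sum_{y\in X^{(j)}}a_y\Big)^2\ge1+2(1-\sigma^2)c_0^2\ge1+c_0^2/2.$$
For small $\epsilon$, the conclusion of the theorem fails near $p$ at every frequency.

**The volume.** The unit $n$-sphere has volume $s_n=\exp(-\frac n2\ln n+O(n))$. Let $M$ consist of $Q=\lceil1/s_n\rceil$ distant unit spheres whose affine hulls have mutually orthogonal directions. For large $n$ we have $\tau=1$ and $1\le V\le2$. With an absolute constant, the condition $d=\Omega(n+\ln(V/\tau^n))$ would then allow $d=O(n)$.

Choose a unit tangent vector $v_j$ on each sphere. As $D\to\infty$, the entries of the vectors $\sqrt D\,Rv_j$ converge jointly to independent standard Gaussians. In this limit, each vector has all its entries above $5$ with probability $e^{-O(n)}$, independently of the others. Since $Qe^{-O(n)}\to\infty$, taking first $n$ and then $D$ large makes some $\|\Phi v_j\|$ exceed $3$ with probability arbitrarily close to $1$. No map whose first block is $\Phi$ can then have distortion $1\pm\epsilon$.
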